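# The Critical Inner Stepsize of Multi-Step Model-Agnostic Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic meta-learning (MAML) with $N$ inner gradient steps is known to converge on $L$-smooth tasks when the inner stepsize satisfies $\alpha L<2^{1/(2N)}-1$. It has been unclear whether anything actually goes wrong for larger stepsizes. We show that a transition does occur, and we locate it. Below a critical stepsize, a small meta gradient certifies that the tasks adapt well, and MAML converges to such a point. Above it, two tasks with the same minimizer and uniformly close gradients can produce arbitrarily bad local minima of the meta objective. This happens even for strongly convex tasks. These minima trap randomly initialized MAML with high probability, while first-order MAML converges linearly to the global optimum. For nonconvex tasks whose heterogeneity $\sigma$ and Hessian Lipschitz constant $\rho$ make $\rho\sigma/L^2$ exceed a universal constant, the critical stepsize is exactly $\sin(\pi/2N)/L$. For smaller $\rho\sigma$ and large $N$, it is $(\log(L^2/\rho\sigma)+\mathcal O(1))/(2NL)$. The transition is caused by discretization: a gradient-flow inner stage has none.

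## 1 Introduction

Meta-learning uses a collection of related tasks to prepare a learner for a new one. A widely used method is MAML (Finn et al., 2017), which trains an initialization so that a few gradient steps on a task's loss give a good model for that task. Its inner stage takes these steps, and its outer stage differentiates through them to update the initialization.

The nonconvex convergence theory of MAML was developed by Fallah et al. (2020) for one inner step and by Ji et al. (2022) for $N$ steps. The latter analysis rests on an inequality between the meta objective $\mathcal L$ and the mean task loss $l$. If the task gradients have variance at most $\sigma^2$, then
$$
\|\nabla l(w)\|\le\frac{\|\nabla\mathcal L(w)\|+((1+\alpha L)^{2N}-1)\sigma}{2-(1+\alpha L)^{2N}}. \tag{1}
$$
This inequality controls the otherwise unbounded smoothness constant of $\mathcal L$. It also gives meta-stationarity a meaning: the task gradients at a stationary point of $\mathcal L$ are of the order of the heterogeneity $\sigma$.

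The denominator in (1) vanishes at $\alpha L=2^{1/(2N)}-1$, and Ji et al. (2022) suggested that $\alpha$ must scale as $1/N$. However, simple examples show no trouble at this value. For a single task and any $\alpha<1/L$, the functions $\mathcal L$ and $l$ have the same stationary points. *This paper asks for which inner stepsizes a vanishing meta gradient certifies that the tasks have adapted, and determines what happens to MAML on both sides of the boundary.*

### 1.1 Main Contributions

Let the task Hessians be $\rho$-Lipschitz with eigenvalues in $[\mu,L]$, where $-L\le\mu<L$, and let $0<\alpha<1/L$. The answer depends on three numbers:
$$
\kappa=\frac{1-\alpha\mu}{1-\alpha L},\qquad \theta=\arcsin\frac{\kappa-1}{\kappa+1},\qquad \eta=\frac{\rho\sigma}{(L-\mu)^2}. \tag{2}
$$
Here $\kappa$ bounds the condition number of the Jacobian of one inner step, and $\theta$ is the largest angle by which this Jacobian can turn a vector.

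If $N\theta<\pi/2$ **or** $\eta\kappa^N\le 1/81$, we prove an inequality of the type (1), and MAML converges to a point whose post-adaptation gradients are $\mathcal O(\sigma)$. For general nonconvex tasks, the first condition reads $\alpha L<\sin(\pi/2N)$. This enlarges the range of Ji et al. (2022) by a factor tending to $\pi/\log 2\approx4.5$, under the same assumptions and with the same order of complexity. The second condition allows still larger stepsizes for similar tasks.

If $N\theta\ge\pi/2$ **and** $\eta\kappa^N\ge C$, for a universal constant $C$, then no inequality of the type (1) holds. The meta objective can have arbitrarily bad local minima that trap MAML, and it is not $(L_0,L_1)$-smooth with uniform constants. The first condition is therefore exact, and the second is tight up to a universal constant, in all six parameters $(\alpha,N,\mu,L,\rho,\sigma)$. In particular, the $1/N$ scaling is necessary for every fixed $\rho,\sigma>0$.

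### 1.2 Related Work

**Convergence theory for MAML.** The closest work is Ji et al. (2022). Their stepsize range is the widest we know of for multi-step MAML under bounded variance without bounded gradients. Our convergence proof follows their scheme and that of Fallah et al. (2020), with a new inequality in place of (1). When gradients are bounded, longer inner stages can be analyzed at a cost exponential in their length; see Fallah et al. (2021) for reinforcement learning and Zhang and Razaviyayn (2026) for unrolled bilevel problems. Those nonconvex results bound the cost of reaching a stationary point, whereas we study the quality of that point. Chayti and Jaggi (2024) proved $(L_0,L_1)$-smoothness, in the sense of Zhang et al. (2020), for a proximal formulation of MAML.

**Landscape of the meta objective.** For strongly convex tasks, one inner step and a small stepsize, Finn et al. (2019) and Xu et al. (2021) proved global guarantees. Charles and Konečný (2020) treated multi-step MAML on quadratics, and Wang et al. (2020) bounded the optimality gap of stationary points through the expressiveness of the model. Molybog and Lavaei (2020) showed that a single task passes a benign landscape on to MAML, and gave a qualitative perturbation result for nearby tasks. They also exhibited spurious minima for rescaled linear-quadratic control tasks. These works do not identify a critical inner stepsize.

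**Products of positive definite matrices.** The turning angle $\theta$ is classical; see Gustafson (1968). Ballantine (1968) showed that products of positive definite matrices can produce rotations, and Abdelgalil and Georgiou (2025) studied the trade-off between the number of factors and their conditioning. We use this mechanism. We must also keep two products close factor by factor, and realize them along gradient descent paths of admissible losses.

## 2 Problem Setup

A task $i$ is drawn from a distribution $p(\mathcal T)$ and has an inner loss $s_i$ and an outer loss $l_i$ on $\mathbb R^d$. This covers both settings of Ji et al. (2022). In the **resampling case**, $s_i=l_i$ is a population loss accessed through fresh samples. In the **finite-sum case**, $s_i$ and $l_i$ are the losses on fixed support and query sets.

Starting from $\widetilde w_0^i=w$, the inner stage and the meta objective are
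$$
\widetilde w^i_{j+1}=\widetilde w^i_j-\alpha\nabla s_i(\widetilde w^i_j),\qquad \mathcal L_i(w)=l_i(\widetilde w_N^i),\qquad \mathcal L=\mathbb E_i\mathcal L_i .
$$
Write $A_j^i=I-\alpha\nabla^2s_i(\widetilde w^i_j)$. The chain rule gives
$$
\nabla\mathcal L(w)=\mathbb E_i[P_ig_i],\qquad P_i=A_0^i\cdots A_{N-1}^i,\qquad g_i=\nabla l_i(\widetilde w_N^i). \tag{3}
$$
Let $l=\mathbb E_il_i$ and $\|x_i\|_{\rm rms}=(\mathbb E_i\|x_i\|^2)^{1/2}$. We measure how well the tasks adapt from $w$ by the *residual*
$$
\mathcal R(w)=\|g_i\|_{\rm rms}.
$$
If every $l_i$ is $\mu$-strongly convex, then $\mathcal L(w)-\inf\mathcal L\le\mathcal R(w)^2/(2\mu)$.

> **Algorithm 1: Multi-step MAML.** For $k=0,\dots,K-1$:
>
> 1. Sample $B$ independent tasks.
> 2. For each task, run $N$ stochastic gradient steps on $s_i$ from $\widehat w_0^i=w_k$, with stepsize $\alpha$ and fresh batches of size $S$. Call the iterates $\widehat w^i_j$.
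> 3. Form $\widehat G_i=\prod_{j=0}^{N-1}\big(I-\alpha\widehat\nabla^2s_i(\widehat w^i_j)\big)\widehat\nabla l_i(\widehat w^i_N)$. Each derivative estimate uses its own fresh batch, of any size.
> 4. Set $w_{k+1}=w_k-\frac{\beta_k}{B}\sum_i\widehat G_i$.

In the finite-sum case all derivatives are exact. *First-order MAML* replaces $\widehat G_i$ by $\widehat\nabla l_i(\widehat w_N^i)$. The outer stepsize of Fallah et al. (2020) and Ji et al. (2022) has the form
$$
\beta_k=\frac1{C_\beta(c_0+c_1X_k)}, \tag{4}
$$
where $C_\beta,c_0,c_1>0$ are constants and $X_k$ is the average of $\|\widehat\nabla l_i(w_k)\|$ over an independent batch of tasks.

## 3 Multi-Step MAML Below the Critical Stepsize

This section states the assumptions, explains the obstacles to improving (1), and establishes two properties of the meta gradient. The convergence result follows from these properties.

### 3.1 Basic Assumptions

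Fix $-L\le\mu<L$, $\rho,\sigma>0$ and $0<\alpha<1/L$.

**Assumption 1.** Each $f\in\{s_i,l_i\}$ has a $\rho$-Lipschitz Hessian with $\mu I\preceq\nabla^2f\preceq LI$. The functions $l$ and $\mathcal L$ are finite, and $\mathcal L$ is bounded below.

**Assumption 2.** For all $w$, both $\|\nabla l_i(w)-\nabla l(w)\|_{\rm rms}$ and $\|\nabla s_i(w)-\nabla l(w)\|_{\rm rms}$ are at most $\sigma$.

**Assumption 3.** For each task, the one-sample gradient and Hessian estimates are unbiased, with mean squared errors at most $\sigma_g^2$ and $\sigma_H^2$.

The choice $\mu=-L$ gives the setting of Ji et al. (2022). Their finite-sum condition $\|\nabla s_i-\nabla l_i\|\le b_i$ yields Assumption 2 after $(\mathbb E_ib_i^2)^{1/2}$ is added to $\sigma$. Besides (2), we use
$$
\Lambda=L-\mu,\qquad m=1-\alpha L,\qquad M=1-\alpha\mu .
$$
Thus each $A_j^i$ has its spectrum in $[m,M]$, and $\kappa=M/m$, $M-m=\alpha\Lambda$ and $Mm\le1$.

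**Definition 1.** Given $(N,\mu,L,\rho,\sigma)$, the stepsize $\alpha$ is *reliable* if $\mathcal R(w)$ is bounded uniformly over all dimensions, all task distributions satisfying Assumptions 1 and 2, and all stationary points $w$ of $\mathcal L$.

Reliability is a weak requirement, since any finite bound suffices. Our positive results give explicit bounds proportional to $\sigma$.

### 3.2 Challenges of Locating the Critical Stepsize

First, the proof of (1) compares $P_ig_i$ with $\nabla l_i(w)$ in norm. It therefore charges for stretching, which cannot cause cancellation, and for the change of the gradient along the inner path, which is nearly the same for all tasks. An exact threshold must count only the rotation caused by $P_i$.

Second, for similar tasks one would like to compare $P_i$ with a common matrix. A direct perturbation bound needs $\sqrt\eta\,\kappa^N$ to be small, which gives only half of the correct range of $N$. We split the product in the middle and perturb the two halves separately.

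Third, a counterexample must attain the extreme curvatures $\mu$ and $L$ along the inner path without exceeding them anywhere. An ordinary cutoff of a quadratic overshoots these bounds.

### 3.3 Properties of Meta Gradient

Let $\bar w_0=w$ and $\bar w_{j+1}=\bar w_j-\alpha\nabla l(\bar w_j)$ be gradient descent on the mean loss, and put $\bar g=\nabla l(\bar w_N)$. Define
$$
D=\alpha\sigma\sum_{j=0}^{N-1}M^j,\qquad \sigma_N=\sigma+LD .
$$
The first proposition shows that the adapted gradients stay close to $\bar g$, however large $\bar g$ is.

**Proposition 2.** *Under Assumptions 1 and 2, for all $w$ and $j\le N$,*
$$
\|\widetilde w^i_j-\bar w_j\|_{\rm rms}\le D,\qquad \|g_i-\bar g\|_{\rm rms}\le\sigma_N,\qquad m^N\|\nabla l(w)\|\le\|\bar g\|\le m^{-N}\|\nabla l(w)\| .
$$

Hence $\nabla\mathcal L(w)$ equals $(\mathbb E_iP_i)\bar g$ up to an error of order $\sigma$. Each $P_i$ is invertible, so the issue is whether their average can be singular.

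**Proposition 3.** *Suppose Assumptions 1 and 2 hold together with one of the following conditions:*

- **(A)** *$N\theta<\pi/2$, in which case we set $\gamma=\cos N\theta$;*
- **(B)** *$\eta\kappa^N\le1/81$, in which case we set $\gamma=2/9$.*

*Then $\|(\mathbb E_iP_i)g\|\ge\gamma m^N\|g\|$ for all $w,g\in\mathbb R^d$.*

### 3.4 Main Convergence Result

The two propositions give the replacement for (1).

**Theorem 4.** *Under the hypotheses of Proposition 3, for all $w$,*
$$
\max\big\{\mathcal R(w),\ m^N\|\nabla l(w)\|\big\}\le\frac{\|\nabla\mathcal L(w)\|}{\gamma m^N}+\frac{2\kappa^N}{\gamma}\,\sigma_N . \tag{5}
$$
*In particular, $\alpha$ is reliable. Moreover, there are $L_0,L_1$ depending only on $(\alpha,N,\mu,L,\rho,\sigma)$ such that, for all $w,u$,*
$$
\|\nabla\mathcal L(w)-\nabla\mathcal L(u)\|\le(L_0+L_1\|\nabla\mathcal L(w)\|)\|w-u\| . \tag{6}
$$

Under (A), the bound (5) does not involve $\rho$. For strongly convex tasks it shows that every stationary point is $\mathcal O(\sigma^2)$-optimal. Condition (A) always holds when $N=1$.

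**Theorem 5.** *Suppose also that Assumption 3 holds. Run Algorithm 1 with the stepsize (4) and a sufficiently large constant $C_\beta$, and let $\zeta$ be uniform on $\{0,\dots,K-1\}$. There is a constant $c$ such that, for $S,B\ge c$,*
$$
\mathbb E\|\nabla\mathcal L(w_\zeta)\|\le c\big(\Xi+\sqrt\Xi\big),\qquad \Xi=\frac{\mathcal L(w_0)-\inf\mathcal L}{K}+\frac1S+\frac1B .
$$
*The constants are independent of $d$, and depend on $(\alpha,N)$ only through upper bounds on $m^{-N}$ and $1/\gamma$. In the finite-sum case the term $1/S$ is absent.*

We next specialize to general nonconvex tasks.

**Corollary 6.** *In Theorem 5, let $\mu=-L$ and $\alpha=\sin(t/N)/L$ for a fixed $t\in(0,\pi/2)$. Then $K,S,B=\mathcal O(\epsilon^{-2})$ suffice for*
$$
\mathbb E\|\nabla\mathcal L(w_\zeta)\|\le\epsilon\qquad\text{and}\qquad\mathbb E\,\mathcal R(w_\zeta)=\mathcal O(\epsilon+\sigma),
$$
*with constants independent of $N$. In the resampling case, each iteration uses $\mathcal O(N\epsilon^{-4})$ gradient samples and $\mathcal O(N\epsilon^{-2})$ Hessian samples.*

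These are the orders obtained by Ji et al. (2022). For $N=5$, the admissible range grows from about $\alpha L<0.072$ to about $\alpha L<0.309$.

## 4 Multi-Step MAML Above the Critical Stepsize

We now show that conditions (A) and (B) essentially exhaust the reliable stepsizes. We first find Jacobians that make two meta gradients cancel, and then realize them by task losses.

### 4.1 Cancellation of Meta Gradients

Let $e_1,e_2$ be an orthonormal basis of $\mathbb R^2$, in which all $2\times2$ matrices are written. Symmetric matrices $A_0,\dots,A_{N-1}$ form a *cancelling sequence of width $\omega>0$* if, for some diagonal matrix $W$,
$$
mI\preceq W\preceq A_j\preceq W+\omega I\preceq MI\quad\text{for all }j,\qquad e_1^\top A_0\cdots A_{N-1}e_1=0 .
$$
The product turns $e_1$ through a right angle. Its mirror image turns $e_1$ the opposite way, so the two results cancel. The width measures how different the Hessians of the two tasks must be.

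**Proposition 7.** *If $N\theta\ge\pi/2$, there is a cancelling sequence of width $\omega\le24^3\kappa^{-N/2}(M-m)$.*

### 4.2 Main Failure Result

**Theorem 8.** *There is a universal constant $C$ with the following property. Suppose that*
$$
N\theta\ge\pi/2\qquad\text{and}\qquad\eta\kappa^N\ge C .
$$
*Then there are $c,R_0>0$ such that, for every $R\ge R_0$ and every even $d$, there exist two equally likely tasks $s_\pm=l_\pm\in C^\infty(\mathbb R^d)$ that satisfy Assumptions 1–3 with no data noise and have the following properties.*

**(a)** *We have $\|\nabla l_+-\nabla l_-\|\le\sigma$ everywhere. The origin is the only stationary point of either loss and minimizes both, and $\min\mathcal L=\mathcal L(0)=0$.*

**(b)** *There is an open set $\mathcal U$ on which $\mathcal L\ge cR^2$ and $\mathcal R\ge cR$. It contains a local minimizer of $\mathcal L$, which is strict if $d=2$. In particular, $\alpha$ is not reliable.*

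**(c)** *Run Algorithm 1 from $w_0\sim\mathcal N(0,\frac{2R^2}{d}I)$ with any stepsizes $0\le\beta_k\le1/(M^{2N}L)$. Then $w_0,\dots,w_K\in\mathcal U$ with probability at least $1-4e^{-c'd}-2Ke^{-c'B}$, where $c'>0$ is independent of $d,K,B$.*

**(d)** *From any initial point, with any batch size and any stepsize $0<\beta\le1/L$, first-order MAML satisfies $\|w_{k+1}\|\le(1-c\beta)\|w_k\|$.*

**(e)** *No constants $L_0,L_1$ independent of $R$ satisfy $\|\nabla^2\mathcal L\|\le L_0+L_1\|\nabla\mathcal L\|$ everywhere.*

The theorem allows $\mu>0$, so both tasks can be strongly convex. Part (c) covers the stepsizes of Ji et al. (2022), for which $C_\beta c_0\ge(1+\alpha L)^{2N}L$. With their choice $K,B=\Theta(\epsilon^{-2})$, the term $2Ke^{-c'B}$ vanishes as $\epsilon\to0$.

Fallah et al. (2020) showed that dropping the Hessians can limit the accuracy of MAML. Parts (c) and (d) give a separation in the other direction.

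The rescaling $l_\pm(w)\mapsto R^{-2}l_\pm(Rw)$ preserves $\mu$, $L$ and $\eta$, and divides the heterogeneity by $R$. Thus, for the fixed initialization $\mathcal N(0,\frac2dI)$ in high dimension, tasks with arbitrarily close gradients can leave MAML at a fixed positive excess loss.

To summarize both sides, let $\alpha_N^*$ be the supremum of those $\bar\alpha\le1/L$ for which every $\alpha<\bar\alpha$ is reliable.

**Corollary 9.** *If $\eta\ge C$, then $\alpha\in(0,1/L)$ is reliable if and only if*
$$
\alpha<\alpha_N^*=\frac{2\sin(\pi/2N)}{(L-\mu)+(L+\mu)\sin(\pi/2N)} .
$$
*For $\mu=-L$ this is $\sin(\pi/2N)/L$. For every $\eta>0$,*
$$
\max\Big\{\pi,\log\frac1{81\eta}\Big\}\le\liminf_{N\to\infty}N\Lambda\alpha_N^*\le\limsup_{N\to\infty}N\Lambda\alpha_N^*\le\max\Big\{\pi,\log\frac C\eta\Big\}.
$$

### 4.3 Avoiding the Bad Minima

By Theorem 8, a sufficiently long horizon $T=\alpha N$ remains unreliable however finely it is discretized. The continuous-time limit behaves differently.

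**Proposition 10.** *Let $s_i=l_i$ satisfy Assumptions 1 and 2. Define $\mathcal L$ and $\mathcal R$ using the gradient flow of $l_i$ for time $T$ as the inner stage. Then, for every $T>0$ and every $w$,*
$$
\mathcal R(w)\le e^{LT}\big(\|\nabla\mathcal L(w)\|+\sigma\big).
$$

In discrete time, one step on the mean loss escapes every sufficiently bad point. Xu et al. (2021) used such steps as a warm start for one-step MAML.

**Proposition 11.** *Under Assumptions 1 and 2, for all $\alpha<1/L$ and $N$, there is $c=c(\alpha,N,\mu,L)$ such that $\mathcal R(w)\ge c\sigma$ implies*
$$
\mathcal L\big(w-\alpha\nabla l(w)\big)\le\mathcal L(w)-\tfrac\alpha4\mathcal R(w)^2 .
$$

Global minimizers of $\mathcal L$ therefore have residual $\mathcal O(\sigma)$ on both sides of the threshold. Theorem 8 is an obstruction to descent along the meta gradient, and does not apply to all algorithms.

## 5 Proofs of Main Results

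Section 5.1 proves the positive results using the lemmas of Appendix A. Section 5.2 proves the results of Section 4 using the lemma of Appendix B. Throughout, $n=\lfloor N/2\rfloor$ and $r=N-2n\in\{0,1\}$.

### 5.1 Proofs for Section 3

#### Proof of Proposition 2

The map $\Phi_i(w)=w-\alpha\nabla s_i(w)$ is $M$-Lipschitz, and
$$
\widetilde w^i_{j+1}-\bar w_{j+1}=\Phi_i(\widetilde w^i_j)-\Phi_i(\bar w_j)-\alpha\big(\nabla s_i(\bar w_j)-\nabla l(\bar w_j)\big).
$$
Since $\bar w_j$ does not depend on $i$, Assumption 2 gives
$$
\|\widetilde w^i_{j+1}-\bar w_{j+1}\|_{\rm rms}\le M\|\widetilde w^i_j-\bar w_j\|_{\rm rms}+\alpha\sigma .
$$
This proves the first bound. The second follows from
$$
\|g_i-\bar g\|\le L\|\widetilde w^i_N-\bar w_N\|+\|\nabla l_i(\bar w_N)-\nabla l(\bar w_N)\|.
$$
The third follows from $\|\nabla l(\bar w_{j+1})-\nabla l(\bar w_j)\|\le\alpha L\|\nabla l(\bar w_j)\|$ and $1+\alpha L\le1/m$. ∎

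#### Proof of Proposition 3

Let $g\ne0$.

*Condition (A).* A symmetric matrix $A$ with spectrum in $[m,M]$ equals $\frac{M+m}2(I+E)$ with $\|E\|\le\sin\theta$. For $v\neq0$, the vector $(I+E)v$ lies in the ball of radius $\|v\|\sin\theta$ about $v$. So the angle between $v$ and $Av$ is at most $\theta$. By the triangle inequality for angles, the angle between $g$ and $P_ig$ is at most $N\theta<\pi/2$. Since $\|P_ig\|\ge m^N\|g\|$,
$$
\langle g,P_ig\rangle\ge m^N\cos(N\theta)\|g\|^2 .
$$
Averaging over $i$ and applying the Cauchy–Schwarz inequality proves the claim.

*Condition (B).* Split the product as $P_i=U_i^\top C_iV_i$, where
$$
U_i=A^i_{n-1}\cdots A^i_0,\qquad C_i=(A_n^i)^r,\qquad V_i=A^i_{N-n}\cdots A^i_{N-1}.
$$
Let $\bar U,\bar V$ be the corresponding products of $\bar A_j=I-\alpha\nabla^2l(\bar w_j)$. Set $z=\bar Vg$, and choose the test vector $v=\bar U^{-1}z$. By Lemma 13, the vectors $x_i=U_iv-z$ and $y_i=V_ig-z$ both have rms norm at most $3\sqrt\eta\,\kappa^n\|z\|$.

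Consider the inner product $(x,y)_*=\mathbb E_i\langle x_i,C_iy_i\rangle$. As $m^rI\preceq C_i\preceq M^rI$,
$$
\max\{\|x\|_*,\|y\|_*\}\le3\sqrt\eta\,\kappa^{n+r/2}\|z\|_*=3\sqrt{\eta\kappa^N}\,\|z\|_*\le\tfrac13\|z\|_* .
$$
Therefore
$$
\langle v,(\mathbb E_iP_i)g\rangle=(z+x,z+y)_*\ge\big(1-\tfrac23-\tfrac19\big)\|z\|_*^2\ge\tfrac29m^r\|z\|^2 .
$$
Finally, $\|z\|\ge m^n\|g\|$ and $\|z\|\ge m^n\|v\|$, so the right side is at least $\frac29m^N\|v\|\|g\|$. ∎

#### Proof of Theorem 4

By (3), $\nabla\mathcal L(w)=(\mathbb E_iP_i)\bar g+\mathbb E_i[P_i(g_i-\bar g)]$. Propositions 2 and 3 give
$$
\gamma m^N\|\bar g\|\le\|\nabla\mathcal L(w)\|+M^N\sigma_N .
$$
Now (5) follows from $\mathcal R(w)\le\|\bar g\|+\sigma_N$, $m^N\|\nabla l(w)\|\le\|\bar g\|$ and $\kappa^N/\gamma\ge1$.

For any sequence $x=(x_0,\dots,x_N)$, let $G_i(x)=\prod_{j<N}(I-\alpha\nabla^2s_i(x_j))\nabla l_i(x_N)$. Changing one factor at a time gives
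$$
\|G_i(x)-G_i(y)\|\le M^NL\|x_N-y_N\|+\alpha\rho M^{N-1}\|\nabla l_i(x_N)\|\sum_{j<N}\|x_j-y_j\| . \tag{7}
$$
Apply this to the inner paths from $w$ and $u$, whose $j$th points are at most $M^j\|w-u\|$ apart. Averaging over $i$ yields
$$
\|\nabla\mathcal L(w)-\nabla\mathcal L(u)\|\le\Big(M^{2N}L+\alpha\rho M^{N-1}\mathcal R(w)\sum_{j<N}M^j\Big)\|w-u\| . \tag{8}
$$
Substituting (5) proves (6). ∎

#### Proof of Theorem 5

The letter $c$ denotes constants of the kind allowed in the statement, which may change between lines. Note that $M^N\le m^{-N}$ and $\alpha NL\le\log m^{-N}$.

Condition on $w_k$, and put
$$
x=\|\nabla\mathcal L(w_k)\|,\qquad\Gamma=1+\|\nabla l(w_k)\|,\qquad e=\mathbb E\widehat G_i-\nabla\mathcal L(w_k).
$$
By Proposition 2, the Lipschitz factor in (8) at $w_k$ is at most $c\Gamma$. The stepsize $\beta_k$ is independent of the $\widehat G_i$, so
$$
\mathbb E\mathcal L(w_{k+1})\le\mathcal L(w_k)-\frac{\mathbb E\beta_k}2\big(x^2-\|e\|^2\big)+c\Gamma\,\mathbb E\beta_k^2\Big(x^2+\|e\|^2+\frac{\mathbb E\|\widehat G_i\|^2}B\Big).
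$$
Insert the bounds of Lemma 14, also using $\mathbb E\beta_k\le(\mathbb E\beta_k^2)^{1/2}$. The negative coefficient of $x^2/\Gamma$ is of order $1/C_\beta$, and the positive one is of order $1/C_\beta^2$. Fixing $C_\beta$ large enough gives
$$
\mathbb E\mathcal L(w_{k+1})\le\mathcal L(w_k)-\frac{x^2}{c\Gamma}+c\Gamma\Big(\frac1S+\frac1B\Big).
$$
Theorem 4 gives $\Gamma\le c(1+x)$, and we have $1+x\le2+x^2/(1+x)$. Hence, once $S$ and $B$ exceed a constant,
$$
\mathbb E\mathcal L(w_{k+1})\le\mathcal L(w_k)-\frac{x^2}{c(1+x)}+c\Big(\frac1S+\frac1B\Big).
$$
Take full expectations, sum over $k$, and apply Jensen's inequality to the convex function $x^2/(1+x)$. For $y=\mathbb E\|\nabla\mathcal L(w_\zeta)\|$ we obtain $y^2\le c\,\Xi(1+y)$, and so $y\le c\,\Xi+\sqrt{c\,\Xi}$. ∎

#### Proof of Corollary 6

Here $\theta=t/N$, so (A) holds with $\gamma=\cos t$. The numbers $m^{-N}=(1-\sin(t/N))^{-N}$ are finite and converge to $e^t$, so they are bounded in $N$. Also $\kappa^N\le m^{-2N}$ and $\sigma_N=M^N\sigma$. The two guarantees follow from Theorem 5 and (5). With all other batches of size one, an iteration uses $\mathcal O(BNS)$ gradient samples and $BN$ Hessian samples. ∎

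### 5.2 Proofs for Section 4

#### Proof of Proposition 7

Since $\theta<\pi/2$, we have $N\ge2$.

*Case 1: $\kappa^N\le24^6$.* It suffices to take $W=mI$ and $\omega=M-m$. Put $\varphi=\pi/(2N)\le\theta$. Given a unit vector $v$, let $v^\perp$ be its counterclockwise rotation by $\pi/2$. Let $Q$ be the reflection sending $v$ to $-v\sin\varphi+v^\perp\cos\varphi$. The matrix $A=\frac{M+m}2(I+Q\sin\varphi)$ is symmetric with spectrum in $[m,M]$, and
$$
Av=\tfrac{M+m}2\cos\varphi\,(v\cos\varphi+v^\perp\sin\varphi).
$$
Thus $A$ turns $v$ by exactly $\varphi$. Starting from $e_1$ and choosing $A_{N-1},\dots,A_0$ successively in this way gives a total angle of $\pi/2$.

*Case 2: $\kappa^N>24^6$.* Put $\varepsilon=2\kappa^{-N/2}<1/5$ and $\tau=\varepsilon(M-m)$. For $|t|\le2\tau$, define
$$
Y_t=\begin{pmatrix}m+\tau&t\\t&M-\tau\end{pmatrix},\qquad W=\begin{pmatrix}m&0\\0&M-5\tau\end{pmatrix},\qquad\omega=5\tau .
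$$
The matrix $Y_t-W$ is positive semidefinite with trace $5\tau$. So the required matrix inequalities hold, with $\omega=10\kappa^{-N/2}(M-m)$.

We use the product $Y_{-t}^nY_0^rY_t^n$. If $Y_t^ne_1=(x,y)$, then $Y_{-t}^ne_1=(x,-y)$, and
$$
J(t):=e_1^\top Y_{-t}^nY_0^rY_t^ne_1=(m+\tau)^rx^2-(M-\tau)^ry^2 .
$$
Since $J$ is continuous and $J(0)>0$, it suffices to show that $J(2\tau)\le0$. The slopes $z_k$ of the vectors $Y_{2\tau}^ke_1$ satisfy
$$
z_0=0,\qquad z_{k+1}=\frac{2\tau+(M-\tau)z_k}{m+\tau+2\tau z_k}.
$$
If $z_k\ge1$, the numerator exceeds the denominator by at least $M-m-2\tau>0$, so $z_{k+1}\ge1$. Moreover, $z_n\ge1$ implies $J(2\tau)\le0$. For $N=2$ we have $\tau=2m(1-1/\kappa)\ge m$, so $z_1\ge1$ and we are done.

It remains to treat $N\ge3$ with $z_0,\dots,z_n<1$. Let $\tilde\kappa=(M-\tau)/(m+3\tau)>1$. Then $z_{k+1}\ge\tilde\kappa z_k+2\tau/(m+3\tau)$, which gives
$$
z_n\ge\frac{2\tau}{M-m-4\tau}(\tilde\kappa^n-1)\ge2\varepsilon(\tilde\kappa^n-1).
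$$
We have $\log(\kappa/\tilde\kappa)\le4\tau/m=4\varepsilon(\kappa-1)$, and Bernoulli's inequality gives $N(\kappa-1)\le3\kappa^{N/3}$. Therefore
$$
N\log(\kappa/\tilde\kappa)\le24\kappa^{-N/6}\le1,\qquad\text{so}\qquad\tilde\kappa^N\ge\kappa^N/e .
$$
As $n\ge N/3$, it follows that $\tilde\kappa^n\ge2$ and $z_n\ge\varepsilon\tilde\kappa^n$. Hence
$$
z_n^2\Big(\frac{M-\tau}{m+\tau}\Big)^r\ge\varepsilon^2\tilde\kappa^N\ge\frac4e>1,
$$
which means that $J(2\tau)<0$. ∎

#### Proof of Theorem 8

The proof has four steps. We construct two planar losses, lift them to $\mathbb R^d$, compute the meta objective near the bad point, and then analyze the algorithms.

Let $a$, $C_*$ and $\phi_E$ be as in Lemma 15, and set $C=24^6C_*$. Take a cancelling sequence $(A_j^+)$, with its $W$ and $\omega$, from Proposition 7. The hypothesis $\eta\kappa^N\ge C$ gives
$$
\rho\sigma\ge C_*\omega^2/\alpha^2=16C_*\delta^2,\qquad\text{where }\delta=\omega/(4\alpha). \tag{9}
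$$
Let $Z={\rm diag}(1,-1)$, $A_j^-=ZA_j^+Z$ and $P_\pm=A_0^\pm\cdots A_{N-1}^\pm$. Since $W$ is diagonal, the $A_j^-$ obey the same matrix inequalities as the $A_j^+$. Since $P_+e_1\perp e_1$,
$$
P_-e_1=ZP_+e_1=-P_+e_1 . \tag{10}
$$

**Step 1: Planar losses.** Take $e_1=(1,1)/\sqrt2$ and $e_2=(-1,1)/\sqrt2$. Define
$$
h=L-\Lambda/4\ge L/2,\qquad\lambda=1-\alpha h\in(0,1),\qquad u_j=\lambda^j(R,R)\quad(0\le j\le N).
$$
Thus $(u_j)$ is the gradient descent path of $\frac h2\|u\|^2$, and it lies on the line $\mathbb Re_1$. Put
$$
A_*=W+\tfrac\omega4I,\qquad F=\frac{4(\lambda I-A_*)}{M-m},\qquad E_j^\pm=\frac{4(A_*-A_j^\pm)}\omega .
$$
Because $\lambda=m+(M-m)/4$, the matrices $F$ and $E_j^\pm$ all lie between $-3I$ and $I$.

Set $r_1=\sigma/(6\delta)$, and fix $r_0\ge r_1/a$ with $\Lambda/(4r_0)\le\delta^2/\sigma$. Neither radius depends on $R$. Define $f_\pm(u)=\frac h2\|u\|^2+b_\pm(u)$, where
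$$
b_\pm(u)=\sum_{j=0}^{N-1}\Big[\frac\Lambda4r_0^2\,\phi_F\Big(\frac{u-u_j}{r_0}\Big)+\delta r_1^2\,\phi_{E_j^\pm}\Big(\frac{u-u_j}{r_1}\Big)\Big].
$$
For large $R$, the discs of radius $r_0$ about $u_0,\dots,u_N$ are disjoint and lie in the quadrant $(\lambda^NR/2,\infty)^2$.

Outside the discs of radius $r_1$ about $u_0,\dots,u_{N-1}$, the spectrum of $\nabla^2f_\pm$ lies in $h+\frac\Lambda4[-3,1]=[\mu,L]$. Inside such a disc the wide bump is exactly quadratic, so
$$
I-\alpha\nabla^2f_\pm=A_*-\tfrac\omega4\nabla^2\phi_{E_j^\pm}.
$$
This matrix lies between $W$ and $W+\omega I$. Hence $\mu I\preceq\nabla^2f_\pm\preceq LI$ everywhere. Lemma 15 also gives
$$
\|\nabla f_+-\nabla f_-\|\le6\delta r_1=\sigma,\qquad\|\nabla^3b_\pm\|\le C_*\Big(\frac\Lambda{4r_0}+\frac\delta{r_1}\Big)\le\frac{7C_*\delta^2}\sigma\le\frac\rho2, \tag{11}
$$
where the last step uses (9). For $j<N$ and $\|u-u_j\|\le ar_1$, both bumps are quadratic, and
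$$
u-\alpha\nabla f_\pm(u)=u_{j+1}+A_j^\pm(u-u_j). \tag{12}
$$

**Step 2: Lifting to $\mathbb R^d$.** Write $w=(w',w'')\in\mathbb R^{d/2}\times\mathbb R^{d/2}$ and $\nu(w)=(\|w'\|,\|w''\|)$. Define
$$
l_\pm(w)=f_\pm(\nu(w))=\tfrac h2\|w\|^2+b_\pm(\nu(w)).
$$
The functions $b_\pm$ and their first three derivatives are bounded independently of $R$. On the support of $b_\pm\circ\nu$, the map $\nu$ is smooth and its derivative has norm one. Its second and third derivatives there have operator norms $\mathcal O(1/R)$, uniformly in $d$. By (11) and the chain rule, for large $R$,
$$
\|\nabla l_+-\nabla l_-\|\le\sigma,\qquad\|\nabla^3l_\pm\|\le\rho/2+\mathcal O(1/R)\le\rho .
$$
On the same support, the eigenvalues of $\nabla^2l_\pm$ are those of $\nabla^2f_\pm$, together with the tangential eigenvalues $\partial_kf_\pm/\nu_k=h+\mathcal O(1/R)$, $k=1,2$, when $d>2$. Since $\mu<h<L$, all of them lie in $[\mu,L]$ for large $R$.

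The perturbation and its gradient are bounded, and vanish unless $\|w\|>\lambda^NR$ when $R$ is large. So we may also assume that $l_\pm(w)\ge\frac h4\|w\|^2$ and that $\nabla l_\pm$ vanishes only at the origin. This verifies the assumptions and proves (a).

**Step 3: The meta objective near the bad point.** Let $r_2=2^{-N}ar_1$ and
$$
\mathcal U=\{w:\|\nu(w)-u_0\|<r_2\}.
$$
For $w\in\mathcal U$, define the linear isometry $\iota_w(x,y)=(xw'/\|w'\|,\,yw''/\|w''\|)$. For $u$ in the open positive quadrant, $\nabla l_\pm(\iota_wu)=\iota_w\nabla f_\pm(u)$.

Since $M<2$, the identity (12) applies at every step of the planar path from $u=\nu(w)$. The inner path from $w$ is the image of this path under $\iota_w$. The planar path ends at $u_N+P_\pm^\top(u-u_0)$, where there is no bump. Thus, on $\mathcal U$,
$$
\mathcal L_\pm=q_\pm\circ\nu,\qquad q_\pm(u)=\tfrac h2\|u_N+P_\pm^\top(u-u_0)\|^2 .
$$
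By (10), the linear terms cancel in $q=(q_++q_-)/2$. Hence
$$
q(u)=h\lambda^{2N}R^2+\tfrac12(u-u_0)^\top H(u-u_0),\qquad H=\tfrac h2\big(P_+P_+^\top+P_-P_-^\top\big),
$$
and $hm^{2N}I\preceq H\preceq hM^{2N}I$. Every $w$ with $\nu(w)=u_0$ is therefore a local minimizer of $\mathcal L$, and it is strict if $d=2$. On $\mathcal U$ we have $\mathcal L\ge h\lambda^{2N}R^2$ and $\mathcal R^2=2h\mathcal L$. This proves (b).

For (e), fix $w^\circ$ with $\nu(w^\circ)=u_0$, and let $w^1=\iota_{w^\circ}(u_0+te_2)$ with $t=2r_0\lambda^{-N}$. For large $R$, the points $\lambda^j(u_0+te_2)$, $j\le N$, lie in the positive quadrant. They are at distance at least $2r_0$ from $\mathbb Re_1$, so they miss every bump. Consequently
$$
\|\nabla\mathcal L(w^1)\|=h\lambda^{2N}\|w^1\|\ge h\lambda^{2N}R .
$$
On the other hand, $\nabla\mathcal L(w^\circ)=0$ and $\|w^1-w^\circ\|=t$. The inequality in (e) and Grönwall's lemma would give $\|\nabla\mathcal L(w^1)\|\le L_0te^{L_1t}$. This bound does not depend on $R$, which is a contradiction.

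**Step 4: The two algorithms.** Suppose that $w_k\in\mathcal U$, and let $u=\nu(w_k)$. Let $\xi_k$ be the average of the signs of the $B$ sampled tasks. Then $w_{k+1}=\iota_{w_k}u^+$, where
$$
u^+-u_0=(I-\beta_kH)(u-u_0)-\tfrac12\beta_k\xi_k\big(\nabla q_+(u)-\nabla q_-(u)\big).
$$
On this disc, $\|\nabla q_\pm\|\le G:=hM^N(\|u_N\|+r_0)$. Since $\beta_k\le1/(hM^{2N})$,
$$
\|u^+-u_0\|\le(1-\beta_khm^{2N})\|u-u_0\|+\beta_k|\xi_k|G .
$$
So $w_{k+1}\in\mathcal U$ whenever $|\xi_k|\le hm^{2N}r_2/G$. By Hoeffding's inequality, this condition fails for some $k<K$ with probability at most $2Ke^{-c'B}$.

At initialization, $\|w_0'\|^2/R^2$ and $\|w_0''\|^2/R^2$ are averages of $d/2$ squared standard Gaussians. By the chi-square tail bound, both norms are within $r_2/2$ of $R$ with probability at least $1-4e^{-c'd}$. This proves (c).

For (d), let $b$ bound $\|\nabla b_\pm\|$ independently of $R$. For any $w$, unrolling the inner stage gives $\|\widetilde w_N^\pm-\lambda^Nw\|\le\alpha b/(1-\lambda)=b/h$. Thus
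$$
\|\nabla l_\pm(\widetilde w^\pm_N)-h\lambda^Nw\|\le2b .
$$
If $\|w\|\le\lambda^NR$, the path meets no bump and the left side is zero. Otherwise $2b\le\frac12h\lambda^N\|w\|$ for large $R$. In both cases, a first-order step on any batch multiplies $\|w\|$ by at most $1-\frac12\beta h\lambda^N$. ∎

#### Proof of Corollary 9

Since $\sin\theta=\alpha\Lambda/(2-\alpha(L+\mu))$, the stated bound on $\alpha$ is equivalent to $N\theta<\pi/2$. If $\eta\ge C$, then $\eta\kappa^N\ge C$ for every $\alpha$. Theorems 4 and 8 now give the first claim.

For the second claim, note that $\theta$ and $\kappa$ increase with $\alpha$. With $\alpha=x/(N\Lambda)$ and $x$ fixed, we have $N\theta\to x/2$ and $\kappa^N\to e^x$. If $x<\max\{\pi,\log\frac1{81\eta}\}$, then for large $N$ Theorem 4 applies to this stepsize and all smaller ones. If $x>\max\{\pi,\log\frac C\eta\}$, then Theorem 8 applies for large $N$. ∎

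#### Proof of Proposition 10

Let $w^i(t)$ be the flow from $w$, and put $g_i=\nabla l_i(w^i(T))$. Differentiating the identity $\mathcal L_i(w^i(t))=l_i(w^i(T+t))$ at $t=0$ gives
$$
\langle\nabla\mathcal L_i(w),\nabla l_i(w)\rangle=\|g_i\|^2 .
$$
By Grönwall's lemma, both $\|\nabla\mathcal L_i(w)\|$ and $\|\nabla l_i(w)\|$ are at most $e^{LT}\|g_i\|$. Hence
$$
\mathcal R(w)^2=\langle\nabla\mathcal L,\nabla l\rangle+\mathbb E_i\langle\nabla\mathcal L_i,\nabla l_i-\nabla l\rangle\le e^{LT}\mathcal R(w)\big(\|\nabla\mathcal L(w)\|+\sigma\big).
$$
The residual is finite because $\|g_i\|\le e^{LT}\|\nabla l_i(w)\|$, so the claim follows. ∎

#### Proof of Proposition 11

Expanding $l_i$ at $\bar w_N$ and using Proposition 2 gives
$$
|\mathcal L(w)-l(\bar w_N)|\le(\|\bar g\|+\sigma)D+LD^2/2 .
$$
Apply the same estimate at $\bar w_1=w-\alpha\nabla l(w)$, whose mean path ends at $\bar w_{N+1}$. We have $\|\nabla l(\bar w_{N+1})\|\le2\|\bar g\|$ and $l(\bar w_{N+1})\le l(\bar w_N)-\frac\alpha2\|\bar g\|^2$. Therefore
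$$
\mathcal L(\bar w_1)-\mathcal L(w)\le-\tfrac\alpha2\|\bar g\|^2+(3\|\bar g\|+2\sigma)D+LD^2 .
$$
The quantities $D$ and $\sigma_N$ are fixed multiples of $\sigma$, and $|\mathcal R(w)-\|\bar g\||\le\sigma_N$. So the right side is at most $-\frac\alpha4\mathcal R(w)^2$ once $\mathcal R(w)/\sigma$ is large enough. ∎

## 6 Conclusion and Future Work

We determined when a small meta gradient certifies successful adaptation in multi-step MAML. The certificate can fail only if the inner Jacobians can accumulate a right angle and the tasks differ enough to turn in opposite directions. Below this boundary MAML keeps its known order of complexity. Above it, MAML can be trapped on problems that its first-order approximation solves.

Two questions remain. Our constant $C$ is large, and the exact boundary for $1/81<\eta\kappa^N<C$ is open. Also, the hard tasks are built for a given inner stepsize and initialization scale. It would be useful to learn whether the same cancellation occurs in trained networks, which can be tested by comparing the task gradients after adaptation with the meta gradient.

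## Appendix A. Auxiliary Lemmas for Section 3

The first lemma is a mean-square form of Landau's interpolation inequality. It shows that similar gradients force similar Hessians.

**Lemma 12.** *Under Assumptions 1 and 2, for all $w,v\in\mathbb R^d$,*
$$
\|(\nabla^2s_i(w)-\nabla^2l(w))v\|_{\rm rms}\le2\sqrt{\rho\sigma}\,\|v\| .
$$

**Proof.** Let $\|v\|=1$ and $F_i=\nabla s_i-\nabla l$. The Jacobian $F_i'$ is $2\rho$-Lipschitz, so for $t>0$,
$$
\|F_i(w+tv)-F_i(w-tv)-2tF_i'(w)v\|\le2\rho t^2 .
$$
Thus $\|F_i'(w)v\|_{\rm rms}\le\sigma/t+\rho t$. Take $t=\sqrt{\sigma/\rho}$. ∎

The next lemma bounds the relative error of a product of Jacobians.

**Lemma 13.** *Suppose Assumptions 1 and 2 and condition (B) hold. Let $Q_i=A^i_{j_1}\cdots A^i_{j_n}$ and $\bar Q=\bar A_{j_1}\cdots\bar A_{j_n}$ for any indices $j_k<N$. Then, for all $v$,*
$$
\|(Q_i-\bar Q)v\|_{\rm rms}\le3\sqrt\eta\,\kappa^n\|\bar Qv\| .
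$$

**Proof.** From $Mm\le1$ we get $M\le\sqrt\kappa$ and
$$
\sqrt\kappa-1=\frac{M-m}{\sqrt{Mm}+m}\ge\frac{\alpha\Lambda}2 .
$$
Hence $D\le2\sigma\kappa^{N/2}/\Lambda$, and $\rho D\le2\sqrt{\rho\sigma}\sqrt{\eta\kappa^N}\le\sqrt{\rho\sigma}$. For any vector $y$ not depending on $i$, Proposition 2 and Lemma 12 give
$$
\|(A_j^i-\bar A_j)y\|_{\rm rms}\le\alpha\big(\rho D+2\sqrt{\rho\sigma}\big)\|y\|\le3(M-m)\sqrt\eta\,\|y\| .
$$
Now write
$$
(Q_i-\bar Q)v=\sum_{k=1}^nA^i_{j_1}\cdots A^i_{j_{k-1}}(A^i_{j_k}-\bar A_{j_k})y_k,\qquad y_k=\bar A_{j_{k+1}}\cdots\bar A_{j_n}v .
$$
Each $y_k$ is independent of $i$, and $\|y_k\|\le m^{-k}\|\bar Qv\|$. The rms norm of the sum is therefore at most
$$
3\sqrt\eta\,(\kappa-1)\sum_{k=1}^n\kappa^{k-1}\|\bar Qv\|\le3\sqrt\eta\,\kappa^n\|\bar Qv\| . \qquad∎
$$

The last lemma collects moment bounds of the kind used by Fallah et al. (2020) and Ji et al. (2022). We include a proof because we need them outside the stepsize ranges of those papers.

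**Lemma 14.** *Under Assumptions 1–3, in the notation of the proof of Theorem 5 and conditionally on $w_k$,*
$$
\|e\|\le\frac{c\Gamma}{\sqrt S},\qquad\mathbb E\|\widehat G_i\|^2\le c\Gamma^2,\qquad\mathbb E\beta_k\ge\frac1{cC_\beta\Gamma},\qquad\mathbb E\beta_k^2\le\frac c{C_\beta^2\Gamma^2},
$$
*where $c$ does not depend on $C_\beta$. In the finite-sum case, $e=0$.*

**Proof.** Proposition 2 gives $\mathcal R(w_k)\le c\Gamma$. For a fixed task, each stochastic inner step is the $M$-Lipschitz map $\Phi_i$ plus an error of mean square at most $\alpha^2\sigma_g^2/S$. Hence
$$
\mathbb E\big[\|\widehat w_j^i-\widetilde w_j^i\|^2\,\big|\,i\big]\le c/S .
$$
Given the task and its path, the factors of $\widehat G_i$ are independent and unbiased, so its conditional mean is $G_i(\widehat w^i)$. The bias bound follows from (7), with $x$ the exact path and $y$ the stochastic one. In the finite-sum case these paths coincide. The same independence gives
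$$
\mathbb E\|\widehat G_i\|^2\le(M+\alpha\sigma_H)^{2N}\big(\sigma_g^2+\mathbb E\|\nabla l_i(\widehat w_N^i)\|^2\big)\le c\Gamma^2 .
$$

For the stepsize, let $Y=\big|X_k-\|\nabla l(w_k)\|\big|$, so that $\mathbb EY^2\le\sigma^2+\sigma_g^2$. Then $\mathbb E(1+X_k)\le c\Gamma$, and Jensen's inequality gives the lower bound on $\mathbb E\beta_k$. The bound on $\mathbb E\beta_k^2$ follows from $\Gamma/(1+X_k)\le1+Y$. ∎

## Appendix B. Auxiliary Lemma for Section 4

The following lemma cuts off a quadratic without leaving a prescribed range of curvatures. It is what makes the angle condition in Theorem 8 exact.

**Lemma 15.** *There are universal constants $a\in(0,1)$ and $C_*\ge1$ with the following property. For every symmetric $2\times2$ matrix $E$ with $-3I\preceq E\preceq I$, there is $\phi_E\in C^\infty(\mathbb R^2)$, supported in the unit disc, such that $\phi_E(u)=\frac12u^\top Eu$ for $\|u\|\le a$ and, everywhere,*
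$$
-3I\preceq\nabla^2\phi_E\preceq I,\qquad\|\nabla\phi_E\|\le3,\qquad\|\nabla^3\phi_E\|\le C_* .
$$

**Proof.** We first fix a smooth function $\psi$ supported in $(-1,1)$, with $\psi(t)=t^2/2$ near zero and $-\frac13\le\psi''\le1$. To obtain it, take a narrow even bump with values in $[0,1]$ that equals one near zero. Cancel its zeroth and first moments on $[0,1]$ by adding a combination of two fixed even smooth functions supported in $\{\frac12<|t|<1\}$ whose moment vectors are linearly independent. If the bump is narrow enough, the correction is at most $\frac13$ in absolute value. Integrating twice from zero gives $\psi$. Note that $|\psi'|\le1$ and $|\psi|\le\frac12$.

Next, fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-1,1]$ and $|\chi''|\le\frac1{20}$. Taylor's theorem gives $0\le1-\chi(y)-t\chi'(y)+t^2/40$ for all $t$. Hence
$$
(\chi')^2\le(1-\chi)/10 .
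$$

In orthonormal coordinates where $E={\rm diag}(\lambda_1,\lambda_2)$, define
$$
\phi(x,y)=\lambda_1\psi(x)\chi(y)+\lambda_2\psi(y)\chi(x).
$$
On $[-1,1]^2$ its Hessian is ${\rm diag}(\lambda_1\psi''(x),\lambda_2\psi''(y))$. Both entries lie in $[-3,1]$, because each is the product of a number in $[-3,1]$ and a number in $[-\frac13,1]$.

For $|y|>1$ only the first term of $\phi$ remains, and
$$
-3\chi(y)\le\phi_{xx}\le\chi(y),\qquad|\phi_{yy}|\le\tfrac3{40},\qquad\phi_{xy}^2\le\tfrac9{10}(1-\chi(y)).
$$
Each of $I-\nabla^2\phi$ and $3I+\nabla^2\phi$ thus has diagonal entries at least $1-\chi(y)$ and $\frac{37}{40}$. Their product is at least $\phi_{xy}^2$, so both matrices are positive semidefinite. The region $|x|>1$ is symmetric.

Finally, put $\phi_E(u)=\ell^{-2}\phi(\ell u)$, where $\ell$ is a universal constant large enough that the support lies in the unit disc. The Hessian bounds are unchanged, and together with $\nabla\phi_E(0)=0$ they imply $\|\nabla\phi_E\|\le3$. The constants $a$ and $C_*$ depend only on $\psi$ and $\chi$. ∎
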